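\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\tK}{\tilde K}
\newcommand{\tL}{\tilde L}
\newcommand{\tpsi}{\tilde\psi}
\newcommand{\ttau}{\tilde\tau}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label={(\arabic*)}}

\begin{document}

\title{Which Kernels Produce the Investment Horizon Effect?\\ Sharp Comparison Theorems for Volterra Heston Models}
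\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Volterra Heston model, the hedging demand of a time-consistent mean-variance investor solves a scalar Volterra equation with a concave nonlinearity. Han and Wong observed, for fractional kernels, that rougher volatility enlarges this demand at short horizons and shrinks it at long ones, and that the switching horizon moves with risk aversion. We characterize the kernels and the investors that behave in this way. Take two singular completely monotone kernels that differ by more than a time scale. Their solutions cross at most once and in the observed direction, for every concave nonlinearity and every relative time scale, if and only if their resolvents of the first kind are star ordered. Against the classic Heston model, every singular completely monotone kernel has this property. We then rank investors with concave quadratic nonlinearities by two explicit numbers. For the mean-variance criterion on log returns with $\rho\sigma\theta<0$, the switching horizon is nondecreasing in risk aversion for all of these pairs of kernels if and only if $\rho\sigma\theta\ge-2\kappa$. Here $\rho$, $\sigma$, $\theta$, and $\kappa$ are the correlation, the volatility-of-volatility, the risk premium parameter, and the mean reversion speed.
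\end{abstract}

\section{Introduction}

Dynamic mean-variance portfolio selection is time-inconsistent, because the variance does not obey the tower property. Following \citet{strotz}, one therefore looks for a strategy that no future self of the investor wishes to change; see \citet{bjork} for the general theory. Under stochastic volatility, such an equilibrium strategy is the sum of a myopic position and a hedging demand. \citet{basak} compute it for terminal wealth and \citet{dai} for log returns.

Since \citet{gatheral}, volatility is often modeled as a rough process. The rough Heston model of \citet{eleuch} and the Volterra Heston model of \citet{alp} do this by inserting a singular kernel $K$ into the variance equation. \citet{hw} extend equilibrium theory to such models and solve both mean-variance problems, which they call const-MV and log-MV. In each case the kernel enters the strategy only through the solution of an equation
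\begin{equation}\label{Eq:Main}
\psi(t)=\int_0^t K(t-s)f(\psi(s))\,ds ,
\end{equation}
where $t$ is the remaining horizon and $f$ is a concave polynomial of degree at most two.

Their main economic finding is the \emph{investment horizon effect}. A smaller Hurst parameter increases the hedging demand close to maturity and decreases it far from maturity. They also find that a more risk-averse log-MV investor makes this switch earlier. The first finding is supported by numerical experiments and, for linear $f$, by asymptotics at very short and very long horizons. The second is numerical. Other numerical comparisons in the Hurst parameter appear in \citet{hwmerton} and \citet{aghh}, and \citet{hager} expand the rough Heston model in that parameter.

The Volterra Heston model allows a general completely monotone kernel, and the Hurst parameter describes only its behavior at the origin. This raises two questions. Which relation between two kernels is responsible for the horizon effect? Which relation between two investors decides who switches first? We answer both with necessary and sufficient conditions. In the following summary, kernels other than $K\equiv1$ are completely monotone and singular at the origin, and $f$ is $C^1$ with $f(0)>0$.

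\begin{itemize}
\item Theorem \ref{Thm:Kernels} orders kernels. For two kernels that differ by more than a time scale, the solutions of \eqref{Eq:Main} cross at most once and in the observed direction, for every concave $f$ and every relative time scale, exactly when the resolvents of the first kind are star ordered. Linear $f$ already detect every failure. Fractional kernels form one chain in this order, but in general a smaller Hurst parameter is not enough.

\item Theorem \ref{Thm:Heston} shows that no condition on the kernel is needed for a comparison with the classic Heston model. For concave $f$, the solution is always the classic solution run with a concave clock. Among nonlinearities of at most linear growth, this property characterizes concavity.

\item Theorem \ref{Thm:Investors} orders investors. Among concave quadratic $f$ with a positive zero, one switching horizon is at most another for all ordered pairs of kernels exactly when both $-f'(0)$ and the discriminant of $f$ are at least as large.

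\item Theorem \ref{Thm:MV} applies these results to the equilibrium strategies. With $\rho\sigma\theta<0$, the dependence on risk aversion reported by \citet{hw} holds for all ordered pairs if $\rho\sigma\theta\ge-2\kappa$. Below this threshold, any two levels of risk aversion can be ranked either way, depending on the kernel.
\end{itemize}

The usual comparison principles for Volterra equations keep the kernel fixed and show that solutions do not cross; see \citet{fllx}, \citet{fengli}, and \citet{canadas}. The closest results that we know of for our questions concern linear equations. \citet{simon} orders Mittag-Leffler laws in their index. \citet{brown} and \citet{shanthikumar} show that renewal functions and geometric sums inherit concavity properties from a decreasing failure rate, and the linear case of Theorem \ref{Thm:Heston} is a continuous counterpart of their theorems. The star order comes from reliability theory \citep{barlow,shaked}.

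Our method expresses the sensitivity of \eqref{Eq:Main} to its kernel as an average over the jumps of a killed subordinator bridge. The key step shows that these jumps lengthen when the bridge is extended or the killing is increased. This step is inspired by the theorem of \citet{burton} that renewal processes with log-convex densities are associated. We give a direct analytic proof of the version we need.

Section \ref{Sec:Formulation} formulates the problem and states the comparison theorems. Section \ref{Sec:Examples} applies them, and Section \ref{Sec:Con} concludes. Appendix \ref{Sec:Green} collects facts on resolvents and Green functions. The proofs of the results are in Appendix \ref{Sec:Proofs}.

\section{Problem formulation}\label{Sec:Formulation}

\subsection{Equilibrium strategies in the Volterra Heston model}

Let $W$ and $B$ be Brownian motions with correlation $\rho$. The variance and the stock price are
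\begin{align*}
\nu_t&=\nu_0+\kappa\int_0^tK(t-s)(\phi-\nu_s)\,ds+\sigma\int_0^tK(t-s)\sqrt{\nu_s}\,dB_s,\\
dS_t&=S_t(\varUpsilon_t+\theta\nu_t)\,dt+S_t\sqrt{\nu_t}\,dW_t .
\end{align*}
Here $\nu_0,\kappa,\phi,\sigma>0$, $\theta\ne0$, and the interest rate $\varUpsilon$ is deterministic and bounded. The classic Heston model is the case $K\equiv1$. The following assumption gives a weak solution that is unique in law \citep[Theorem 7.1]{alp}. We need it only when we speak of strategies.

\begin{assumption}\label{Assum:Kernel}
The kernel is positive and completely monotone. For some $\varepsilon>0$ and every $T$, both $\int_0^hK(t)^2dt$ and $\int_0^T(K(t+h)-K(t))^2dt$ are $O(h^\varepsilon)$ as $h\downarrow0$.
\end{assumption}

Let $M$ denote wealth and $\gamma>0$ risk aversion. The criterion at time $t$ is $\E_t[\,\cdot\,]-\frac\gamma2\mathrm{Var}_t[\,\cdot\,]$, applied to $M_T$ in the const-MV case and to $\ln M_T$ in the log-MV case. Put
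\begin{equation}\label{Eq:fchi}
m=\rho\sigma\theta,\qquad f_\chi(y)=1-(\kappa+\chi m)y-\frac{\chi(1-\chi)m^2}{4}\,y^2,\qquad 0<\chi\le1,
\end{equation}
and let $\psi$ solve \eqref{Eq:Main} with $f=f_\chi$. After a normalization, the strategies of \citet[Lemmas 3.1 and 3.4]{hw} are as follows. The const-MV investor has $\chi=1$ and holds the dollar amount
\begin{equation}\label{Eq:ConstMV}
\frac\theta\gamma\,e^{-\int_t^T\varUpsilon_sds}\,\big[1-m\,\psi(T-t)\big]
\end{equation}
in the stock. The log-MV investor has $\chi=\gamma^2/(1+\gamma)^2$ and holds the proportion
\begin{equation}\label{Eq:LogMV}
\hat\pi_t=\frac{\theta}{1+\gamma}\Big[1-\frac{\gamma(1-\chi)}2\,m\,\psi(T-t)\Big].
\end{equation}
The \emph{hedging demand} is the term that contains $\psi$.

The admissibility of \eqref{Eq:LogMV} in \citet{hw} uses an exponential moment condition, which they check for short horizons. Long horizons matter here, so we record the following.

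\begin{lemma}\label{Lem:Equilibrium}
Let Assumption \ref{Assum:Kernel} hold, and let $t<T<\infty$. Adding a bounded progressively measurable process to $\hat\pi$ on $[t,t+h)$ raises the log-MV criterion at time $t$ by at most $O(h^{3/2})$. Thus $\hat\pi$ is an equilibrium against bounded deviations on every horizon.
\end{lemma}

\subsection{Ordering kernels by roughness}

We call $K$ a \emph{singular kernel} if it is completely monotone, is integrable near $0$, and satisfies $K(0+)=\infty$. Its resolvent of the first kind is then a function $L$, defined by $K*L\equiv1$. The function $L$ is completely monotone and strictly decreasing, with $L(0+)=\infty$.

Let $\cF$ be the set of $f\in C^1(\R)$ such that $f(0)>0$ and $f(y)\le C(1+y)$ on $[0,y_f)$ for some $C$. Here $y_f\in(0,\infty]$ is the first positive zero of $f$. Every concave $C^1$ function with $f(0)>0$ belongs to $\cF$. If $f\in\cF$ and $K$ is singular or identically one, then \eqref{Eq:Main} has a unique global solution $\psi$, which is strictly increasing (see Lemma \ref{Lem:Solution}). We write $\tau=\psi^{-1}$. Objects attached to a second kernel $\tK$ carry a tilde.

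For $c>0$, the kernel $cK(c\,\cdot)$ is called a \emph{time change} of $K$. Its resolvent is $L(c\,\cdot)$ and its solution is $\psi(c\,\cdot)$. Time changes arise naturally in a comparison. Fractional kernels of different orders have different physical dimensions, so keeping $f$ fixed while the order varies presupposes a unit of time. A change of that unit time changes one kernel relative to the other.

\begin{definition}\label{Def:Rougher}
Let $K$ and $\tK$ be singular kernels. We say that $\tK$ is \emph{rougher} than $K$ if $\tL^{-1}(z)/L^{-1}(z)$ is nonincreasing on the common domain of the two inverse functions.
\end{definition}

This is the star order, applied to $L$ and $\tL$ as if they were survival functions. By logarithmic differentiation, it is equivalent to
\begin{equation}\label{Eq:Elasticity}
t\,|\tL'(t)|\le s\,|L'(s)|\quad\text{whenever }\tL(t)=L(s).
\end{equation}

\subsection{Comparison theorems}

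The proof of our first theorem has three steps. We join $L$ to $\tL$ by a path $L_\eta$ that is monotone in the star order and along which $-L_\eta'$ stays log-convex. We then show that the solutions satisfy a transport equation $\partial_\eta\psi_\eta+t\cE_\eta(t)\partial_t\psi_\eta=0$, in which $\cE_\eta(t)$ is the mean of a nondecreasing function of the jump lengths of a bridge over $[0,t]$. Finally, we show that $\cE_\eta$ is nondecreasing when $f$ is concave.

\begin{theorem}[Comparison of kernels]\label{Thm:Kernels}
Let $K$ and $\tK$ be singular kernels that are not time changes of each other. The following are equivalent.
\begin{enumerate}
\item $\tK$ is rougher than $K$.
\item For every concave $f\in\cF$, the ratio $\ttau/\tau$ is strictly increasing on its domain.
\item For every concave $f\in\cF$ and every $c>0$, there is $t_c\in[0,\infty]$ such that
\[
\tpsi(ct)>\psi(t)\ \text{ for }0<t<t_c,\qquad \tpsi(ct)<\psi(t)\ \text{ for }t>t_c.
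\]
\item The conclusion of (3) holds for every $c>0$ and every $f(y)=1-\lambda y$ with $\lambda>0$.
\end{enumerate}
\end{theorem}

We call $(K,\tK)$ an \emph{ordered pair} in two cases: if the kernels are as in Theorem \ref{Thm:Kernels} and $\tK$ is rougher than $K$, or if $K\equiv1$ and $\tK$ is any singular kernel. For an ordered pair and $f\in\cF$, the range of $\tpsi$ lies in that of $\psi$ (see Appendix \ref{Sec:Path}). We can therefore define the \emph{equivalent horizon} and the \emph{switching horizon} by
\[
\Phi(t)=\tau(\tpsi(t)),\qquad t^*=\sup\{t>0:\Phi(t)>t\}\in[0,\infty],
\]
with $\sup\emptyset=0$. The solution under $\tK$ at horizon $t$ equals the solution under $K$ at horizon $\Phi(t)$.

\begin{theorem}[Comparison with the Heston model]\label{Thm:Heston}
Let $K\equiv1$ and $f\in\cF$. Then $\Phi$ is concave for every singular kernel $\tK$ if and only if $f$ is concave on $[0,y_f)$. In that case $\Phi(t)/t$ is strictly decreasing and tends to $\infty$ as $t\downarrow0$.
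\end{theorem}

By these two theorems, $\Phi(t)/t$ is strictly decreasing for every ordered pair and every concave $f\in\cF$. Consequently,
\begin{equation}\label{Eq:Crossing}
\tpsi>\psi\ \text{ on }(0,t^*),\qquad \tpsi<\psi\ \text{ on }(t^*,\infty).
\end{equation}
We next vary $f$. Subscripts $1$ and $2$ refer to two investors.

\begin{theorem}[Comparison of investors]\label{Thm:Investors}
Let $f_i(y)=1-b_iy-\frac12q_iy^2$ with $q_i\ge0$, and let $\Delta_i=b_i^2+2q_i$, for $i=1,2$. Consider the following statements.
\begin{enumerate}
\item $b_1\le b_2$ and $\Delta_1\le\Delta_2$.
\item $\Phi_2\le\Phi_1$ for every ordered pair.
\item $t_2^*\le t_1^*$ for every ordered pair.
\end{enumerate}
Then $(1)\Rightarrow(2)\Rightarrow(3)$. If $f_1$ has a positive zero, all three are equivalent. In that case, if (1) fails and $H\in(0,\frac12)$ is given, then $t_1^*<t_2^*$ for $K\equiv1$ and some kernel
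\begin{equation}\label{Eq:TestKernel}
\tK(t)=c_1t^{H-1/2}+c_2e^{-c_3t},\qquad c_1,c_2,c_3>0.
\end{equation}
\end{theorem}

The switching horizon can also be bounded in terms of the kernels alone. Set $L=0$ on $(0,\infty)$ when $K\equiv1$, and define
\[
t_L=\sup\{t>0:\tL(t)<L(t)\},\qquad t_K=\sup\Big\{t>0:\int_0^t\tK>\int_0^tK\Big\}.
\]

\begin{corollary}\label{Cor:Location}
Let $(K,\tK)$ be an ordered pair and let $f\in\cF$ be concave.
\begin{enumerate}
\item $t^*\ge t_L$. If $K\equiv1$, then $t^*>0$.
\item If $f'(0)\le0$, then $t^*\le t_K$.
\item If $f$ has a positive zero and $\int_1^\infty(\tL-L)=+\infty$, then $t^*<\infty$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{Sec:Examples}

\subsection{Const-MV and log-MV investors}

Write $t^*(\gamma)$ for the switching horizon of the log-MV investor and $t^*_{\rm const}$ for that of the const-MV investor. The latter does not depend on $\gamma$.

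\begin{theorem}\label{Thm:MV}
Let $m=\rho\sigma\theta\ne0$, and consider ordered pairs that satisfy Assumption \ref{Assum:Kernel}.
\begin{enumerate}
\item For either investor, the absolute hedging demand is strictly larger under $\tK$ than under $K$ when $0<T-t<t^*$, and strictly smaller when $T-t>t^*$.
\item If $-2\kappa\le m<0$, then $t^*(\gamma)$ is nondecreasing in $\gamma$ and $t^*(\gamma)\le t^*_{\rm const}$, for every pair.
\item If $m>0$, then $t^*(\gamma)$ is nonincreasing in $\gamma$ and $t^*(\gamma)\ge t^*_{\rm const}$, for every pair.
\item If $m<-2\kappa$, then for any $\gamma_1\ne\gamma_2$ and any $H\in(0,\frac12)$ there is a kernel \eqref{Eq:TestKernel} for which $t^*(\gamma_1)<t^*(\gamma_2)$ against the classic Heston model.
\end{enumerate}
\end{theorem}

The usual case is $\theta>0>\rho$. The investor then holds more stock under $\tK$ precisely after the date $T-t^*$, so a larger $t^*$ means an earlier switch. Figure 4 of \citet{hw} uses $\kappa=0.3$ and $m=-0.315$, and its monotonicity is an instance of part (2). The threshold is not remote from realistic values. With the average calibrated parameters in their Table 3, it is reached at $\theta\approx1.47$.

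Part (1) has a converse. As the market parameters vary, \eqref{Eq:fchi} with $\chi=1$ runs through all functions $1-\lambda y$ with $\lambda>0$. By Theorem \ref{Thm:Kernels}, if $K$ and $\tK$ are singular and $\tK$ is not rougher than $K$, then part (1) fails for some const-MV investor after a time change of $\tK$.

\begin{remark}
Theorem \ref{Thm:Investors} also compares different criteria. The equation for exponential utility in \citet{hwmerton} normalizes to $b=\kappa+m$ and $\Delta=b^2+(1-\rho^2)\sigma^2\theta^2$. Its switching horizon is therefore at most $t^*_{\rm const}$, for every ordered pair.
\end{remark}

\subsection{Fractional and gamma kernels}

For $0<\alpha<1$ and $\mu\ge0$, let $K_{\alpha,\mu}(t)=t^{\alpha-1}e^{-\mu t}/\Gamma(\alpha)$. The Hurst parameter is $\alpha-\frac12$. Laplace transforms give
\[
L_{\alpha,\mu}(t)=\frac{1}{\Gamma(1-\alpha)}\Big(t^{-\alpha}e^{-\mu t}+\mu\int_0^ts^{-\alpha}e^{-\mu s}ds\Big),\qquad L_{\alpha,\mu}(\infty)=\mu^\alpha .
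\]
Hence $t|L_{\alpha,\mu}'(t)|\le\alpha L_{\alpha,\mu}(t)$, with equality when $\mu=0$. By \eqref{Eq:Elasticity}, a singular kernel $\tK$ is rougher than the fractional kernel $K_{\beta,0}$ exactly when $t^\beta\tL(t)$ is nondecreasing. This holds for every $K_{\alpha,\mu}$ with $\alpha\le\beta$.

For $\tK=K_{\alpha,0}$ and $K=K_{\beta,0}$ with $\alpha<\beta\le1$, where $K_{1,0}\equiv1$, Corollary \ref{Cor:Location} gives
\[
\Big(\frac{\Gamma(1-\alpha)}{\Gamma(1-\beta)}\Big)^{\frac1{\beta-\alpha}}\le t^*\le\Big(\frac{\Gamma(1+\beta)}{\Gamma(1+\alpha)}\Big)^{\frac1{\beta-\alpha}}<e^{\Gamma'(2)}<1.53
\]
for both investors whenever $\kappa+\chi m\ge0$. The left side is read as $0$ if $\beta=1$. With time measured in years, the switch then occurs less than $1.53$ years before maturity, whatever the other parameters are.

The Hurst parameter alone does not determine the order. If $\alpha<\beta<1$ and $\mu>1$, then $L_{\alpha,\mu}(\infty)<L_{\beta,\mu}(\infty)$. The ratio in Definition \ref{Def:Rougher} then tends to zero at the left end of its domain, so $K_{\alpha,\mu}$ is not rougher than $K_{\beta,\mu}$.

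\section{Concluding remarks}\label{Sec:Con}

Among singular completely monotone kernels, the star order of resolvents is exactly the notion of roughness that produces the investment horizon effect in every time scale. Among concave quadratic nonlinearities with a positive zero, the pair $(b,\Delta)$ determines exactly when one investor switches no later than another for all ordered pairs.

Several questions remain. At one fixed time scale, we prove only that the star order is sufficient. Our arguments are scalar, so they do not cover coupled systems for several assets. They also do not cover non-affine models, in which the hedging demand depends on the volatility path.

\appendix

\section{Brief summary of resolvents and Green functions}\label{Sec:Green}

The path $L_\eta$ will leave the completely monotone class, so we work in a larger one. Let $\cL$ be the set of positive $L\in C^1(0,\infty)$ that are integrable near $0$, satisfy $L(0+)=\infty$, and for which $n=-L'$ is positive and log-convex. Such an $n$ is convex and integrable at infinity, hence nonincreasing. The function $L=L(\infty)+\int_0^\infty n(\cdot+s)ds$ is log-convex as well. Thus
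\begin{equation}\label{Eq:LogConvex}
\frac{n(t+r)}{n(t)}\ \ (r>0)\qquad\text{and}\qquad\frac{L(t)}{n(t)}\qquad\text{are nondecreasing in }t.
\end{equation}
We use two published facts.
\begin{itemize}
\item A nonzero, locally integrable, completely monotone kernel has a resolvent of the first kind. It is a completely monotone function plus a point mass at zero, and the mass is absent if $K(0+)=\infty$ \citep[Theorem 5.5.4]{gls}.
\item A Bernstein function whose L\'evy measure is infinite and has a log-convex tail is special, and its potential measure has a nonincreasing density (\citealp{hawkes}; \citealp[Chapter 11]{ssv}).
\end{itemize}
If $K*L\equiv1$ with both factors locally integrable, neither factor is bounded near zero. The first fact therefore shows that the resolvent of a singular kernel belongs to $\cL$. For $L\in\cL$, apply the second fact to the Bernstein function $\Lambda(p)=p\int_0^\infty e^{-pt}L(t)dt$. It gives a nonincreasing $K\ge0$ with Laplace transform $1/\Lambda$. Then $K*L\equiv1$, $K(0+)=\infty$, and $\int_0^\infty K=1/L(\infty)$. We call $K$ the kernel of $L$.

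For a bounded measurable function $a$ and $s<t$, define the Green function
\[
G_a(t,s)=K(t-s)+\sum_{j\ge1}(-1)^j\int_{s<r_1<\dots<r_j<t}K(t-r_j)a(r_j)\cdots a(r_1)K(r_1-s)\,dr_1\cdots dr_j .
\]
It depends only on $a|_{(s,t)}$ and satisfies
\begin{equation}\label{Eq:Symmetry}
G_a(t+h,s+h)=G_{a(\cdot+h)}(t,s),\qquad G_a(t,s)=G_{a(-\cdot)}(-s,-t).
\end{equation}

Fix an origin $o$ and an endpoint $T>o$; the origin is $0$ unless stated otherwise. Write $G_a[g](t)=\int_o^tG_a(t,s)g(s)ds$. Let $\cB$ be the set of functions that are integrable on $(o,T)$ and bounded away from $o$. The convolution of two functions of this type is again of this type and is continuous away from the origin. To see this, split each factor into a bounded part and a part supported near its singularity.

\begin{lemma}\label{Lem:Green}
Let $L\in\cL$ and $|a|\le A$.
\begin{enumerate}
\item $|G_a(t,s)|\le\bar G(t-s)$, where $\bar G=\sum_{j\ge0}A^jK^{*(j+1)}$. If $\Lambda(p)\ge\max(2A,1)$, then $\int_0^T\bar G\le C$ and $\bar G(t)\le C/t$ on $(0,T]$, with $C$ depending only on $p$ and $T$. If $a_j\to a$ uniformly, then $G_{a_j}\to G_a$ locally uniformly on $\{s<t\}$ and in operator norm on $L^1(o,T)$.
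\item For $g\in L^1(o,T)$ and $\lambda\in\R$, the function $v=\lambda G_a(\cdot,o)+G_a[g]$ is the unique integrable solution of
\begin{equation}\label{Eq:Linear}
\int_o^tL(t-r)v(r)\,dr=\lambda+\int_o^t(g-av)(r)\,dr .
\end{equation}
\item If $g\in\cB$, then $v$ is continuous on $(o,T]$. For $o<x<t$,
\begin{equation}\label{Eq:Restart}
v(t)=\int_x^tG_a(t,s)g_x(s)\,ds,\qquad g_x(s)=g(s)+\int_o^xn(s-r)v(r)\,dr .
\end{equation}
\item $G_a$ is positive and continuous in each variable, and $G_a(t,s)\to\infty$ as $t\downarrow s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The function $K_p(t)=e^{-pt}K(t)$ is nonincreasing with integral $1/\Lambda(p)$. Among $j+1$ numbers with sum $t$, one is at least $t/(j+1)$. Hence
\[
K_p^{*(j+1)}(t)\le(j+1)K_p\Big(\frac t{j+1}\Big)\Lambda(p)^{-j}\le\frac{(j+1)^2}{t}\Lambda(p)^{-j-1}.
\]
All claims follow by summing the series.

(2) Since $K*L\equiv1$, equation \eqref{Eq:Linear} is equivalent to
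\[
v(t)=\lambda K(t-o)+\int_o^tK(t-s)(g-av)(s)\,ds.
\]
The unique solution of this equation is the Neumann series.

(3) By (1), $v\in\cB$, so \eqref{Eq:Linear} holds for every $t>o$. Subtract the equation at $x$ from the equation at $t$, and use $L(x-r)-L(t-r)=\int_x^tn(s-r)ds$. The result is \eqref{Eq:Linear} with origin $x$, with $\lambda=0$, and with the integrable source $g_x$. By (2), formula \eqref{Eq:Restart} holds for almost every $t>x$, and its right side is continuous. The case $v=K$, $a=0$ shows that the monotone function $K$ is continuous. It follows that $v$ is continuous and that \eqref{Eq:Restart} holds everywhere.

(4) The case $v=K$ of \eqref{Eq:Restart} also shows that $K>0$. Equation \eqref{Eq:Linear} is unchanged if $(L,a)$ is replaced by $(L+A,a-A)$. For the latter pair, every term of the series is nonnegative. Thus $G_a$ dominates the kernel of $L+A\in\cL$, which is positive and unbounded at zero. Continuity follows from (3) and \eqref{Eq:Symmetry}.
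\end{proof}

\begin{lemma}\label{Lem:Solution}
Let $L\in\cL$ and $f\in\cF$. Equation \eqref{Eq:Main} has a unique continuous solution on $[0,\infty)$. It is $C^1$ on $(0,\infty)$ and takes values in $[0,y_f)$. With $a=-f'(\psi)$,
\begin{equation}\label{Eq:Derivative}
\psi'(t)=f(0)G_a(t,0)>0,\qquad L*\psi'=f(\psi).
\end{equation}
If $L(\infty)=0$, then $\psi(\infty)=y_f$. If $\tpsi$ is the solution for another $\tL\in\cL$, then
\begin{equation}\label{Eq:Difference}
\tpsi-\psi=G_{\bar a}\big[(L-\tL)*\tpsi'\big],\qquad \bar a=-\int_0^1f'\big(\psi+\xi(\tpsi-\psi)\big)d\xi ,
\end{equation}
where the Green function is that of $L$.
\end{lemma}

\begin{proof}
Picard iteration gives a unique solution, which continues as long as it stays bounded. Extend it by zero to negative times. Subtracting a shifted copy of \eqref{Eq:Main} gives
\[
\psi-\psi(\cdot-h)=f(0)\,G_{a_h}[\id_{(0,h)}],
\]
where $-a_h(t)$ is the mean of $f'$ between $\psi(t-h)$ and $\psi(t)$. Divide by $h$ and let $h\downarrow0$. By Lemma \ref{Lem:Green}, $\psi$ has the continuous left derivative $f(0)G_a(\cdot,0)$, and so it is $C^1$.

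Differentiating $L*\psi=1*f(\psi)$ gives the second identity in \eqref{Eq:Derivative}. In particular $f(\psi)>0$, so $\psi<y_f$. Then $\psi\le C\,K*(1+\psi)$, and iteration yields
\begin{equation}\label{Eq:Apriori}
\psi(t)\le C\int_0^t\bar G,
\end{equation}
with $A=C$ in the definition of $\bar G$. The solution is therefore global.

If $L(\infty)=0$ and $\psi(\infty)<y_f$, then $f(\psi)$ is bounded below by a positive constant. Since $\int_0^\infty K=\infty$, this forces $\psi(\infty)=\infty$, a contradiction. Finally, $\tpsi-\psi$ solves \eqref{Eq:Linear} with $\lambda=0$, potential $\bar a$, and source $(L-\tL)*\tpsi'$.
\end{proof}

\section{Proofs of results}\label{Sec:Proofs}

\subsection{Monotone ratios of Green potentials}

In this subsection and the next, $L\in\cL$ is fixed and $a$ is bounded and measurable.

\begin{lemma}\label{Lem:Sign}
Let $g\in\cB$, and suppose that $g(t)/n(t)\ge g(s)/n(s)$ whenever $s<t$ and $g(s)>0$. Let $v=\lambda G_a(\cdot,0)+G_a[g]$, where either $\lambda=0$ or $v\le0$ near $0$. If $v(s)>0$, then $v(t)>0$ for all $t>s$.
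\end{lemma}

\begin{proof}
Let $x=\inf\{t:v(t)>0\}$. Formula \eqref{Eq:Restart} holds for $t>x$, with
\begin{equation}\label{Eq:Source}
\frac{g_x(s)}{n(s)}=\frac{g(s)}{n(s)}-\int_0^x\frac{n(s-r)}{n(s)}\,|v(r)|\,dr .
\end{equation}
If $x=0$, then $\lambda=0$ and this is the definition of $v$. By \eqref{Eq:LogConvex}, the integral in \eqref{Eq:Source} is nonincreasing in $s$. If $g_x(s)>0$, then $g(s)>0$, and the hypothesis shows that $g_x$ stays positive after $s$.

The function $v$ is positive at points arbitrarily close to $x$ on the right. Since $G_a>0$, the same is true of $g_x$. Hence $g_x>0$ on $(x,T]$, and so $v>0$ there.
\end{proof}

\begin{lemma}\label{Lem:Ratio}
Let $w>0$ and $\ell$ be such that $w,\ell w\in\cB$ and both $w/n$ and $\ell$ are nondecreasing. Then
\[
\cR_a(t)=\frac{G_a[\ell w](t)}{G_a[w](t)}\qquad\text{and}\qquad \cS_a(t)=\frac{G_a[L](t)}{G_a(t,0)}
\]
are nondecreasing in $t$ and in $a$. If $\cR_a(t_0)=\cR_a(t_1)$ with $t_0<t_1$, then $\ell$ is constant on $(t_0,t_1)$.
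\end{lemma}

\begin{proof}
For $\cR$, consider $v_a=G_a[(\ell-\lambda)w]$ with $\lambda\in\R$. For $\cS$, consider $v_a=G_a[L]-\lambda G_a(\cdot,0)$ with $\lambda>0$. The latter is negative near $0$, because $G_a[L]\le\bar G*L=1+A\,(1*\bar G)$ is bounded and $G_a(0+,0)=\infty$. In both cases Lemma \ref{Lem:Sign} applies, by \eqref{Eq:LogConvex} in the second. So once a ratio exceeds $\lambda$, it stays above $\lambda$. This proves monotonicity in $t$.

Next let $a_1\le a_2$, fix $t$, and let $\lambda$ be the value of the ratio for $a_1$ at $t$. Then $v_{a_1}\le0$ on $(0,t]$ and $v_{a_1}(t)=0$. By Lemma \ref{Lem:Green}(2),
\[
v_{a_2}=v_{a_1}-G_{a_2}\big[(a_2-a_1)v_{a_1}\big].
\]
Hence $v_{a_2}(t)\ge0$, which proves monotonicity in $a$.

Finally, suppose that $\cR_a=\lambda$ on $[t_0,t_1]$. Then $v_a\le0$ before $t_0$ and $v_a=0$ on $[t_0,t_1]$. Equation \eqref{Eq:Linear} with origin $t_0$ forces $g_{t_0}=0$ almost everywhere on $(t_0,t_1)$. That is,
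\[
\ell(s)-\lambda=\frac{n(s)}{w(s)}\int_0^{t_0}\frac{n(s-r)}{n(s)}|v_a(r)|\,dr .
\]
The right side is nonincreasing in $s$, so $\ell$ is constant on $(t_0,t_1)$.
\end{proof}

\subsection{Jumps of the bridge}

For $o<x<t$, formula \eqref{Eq:Restart} with $v=G_a(\cdot,o)$ reads
\[
G_a(t,o)=\int_o^x\!\!\int_x^tG_a(t,s)\,n(s-r)\,G_a(r,o)\,ds\,dr .
\]
After division by $G_a(t,o)$, the integrand is a probability density. One may think of $(r,s)$ as the jump across $x$ made by a subordinator bridge from $o$ to $t$, with L\'evy density $n$ and killing rate $L(\infty)+a$. The proofs do not use this interpretation.

Let $\ell:(0,\infty)\to\R$ be nondecreasing with $\int_0^1r|\ell(r)|n(r)dr<\infty$. Define
\begin{align*}
e_a(o,x,t)&=\frac1{G_a(t,o)}\int_o^x\!\!\int_x^t\ell(s-r)\,G_a(t,s)\,n(s-r)\,G_a(r,o)\,ds\,dr,\\
\cE_a(t)&=\int_0^1e_a(0,\xi t,t)\,d\xi .
\end{align*}
The function $g(r)=r\ell(r)n(r)$ belongs to $\cB$, so $\bar G*|g|*\bar G$ is finite at every $t>0$. By Fubini's theorem,
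\begin{equation}\label{Eq:Fubini}
G_a\big[g*G_a(\cdot,0)\big](t)=t\,G_a(t,0)\,\cE_a(t).
\end{equation}
In particular, $\cE_a$ is continuous on $(0,\infty)$.

\begin{lemma}\label{Lem:Gap}
\begin{enumerate}
\item $e_a(o,x,t)$ is nondecreasing in $t$, nonincreasing in $o$, and nondecreasing in $a$. Hence $\cE_a(t)$ is nondecreasing in $a$.
\item If the function $a$ is nondecreasing, then $\cE_a$ is nondecreasing in $t$. If in addition $\cE_a(t)=\cE_a(t')$ for some $t<t'$, then $\ell$ is constant on $(0,t')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix $o$ and $x$. For $s>x$ and $r\in(o,x)$, put
\[
w(s)=\int_o^xn(s-r)G_a(r,o)\,dr,\quad \mu_s(dr)=\frac{n(s-r)G_a(r,o)}{w(s)}\,dr,\quad \bar\ell(s)=\int\ell(s-r)\,\mu_s(dr).
\]
These depend only on $a|_{(o,x)}$. With origin $x$, both $w$ and $\bar\ell w$ belong to $\cB$. Indeed, $G_a(\cdot,o)$ is integrable and is bounded near $x$, and $r(1+|\ell(r)|)n(r)$ is integrable near $0$.

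By \eqref{Eq:LogConvex}, $w(s)/n(s-x)$ is nondecreasing in $s$. For $s<s'$, the density $d\mu_{s'}/d\mu_s$ is proportional to $n(s'-r)/n(s-r)$, which is nonincreasing in $r$. So is $\ell(s-r)$. The monotonicity of $\ell$ and Chebyshev's covariance inequality give
\begin{equation}\label{Eq:Chebyshev}
\bar\ell(s')\ge\int\ell(s-r)\,\mu_{s'}(dr)\ge\bar\ell(s).
\end{equation}

Now $e_a(o,x,t)=G_a[\bar\ell w](t)/G_a[w](t)$, with origin $x$. By Lemma \ref{Lem:Ratio}, this is nondecreasing in $t$ and in $a|_{(x,t)}$. By \eqref{Eq:Symmetry}, $e_a(o,x,t)=e_{a(-\cdot)}(-t,-x,-o)$. This gives the monotonicity in $o$ and in $a|_{(o,x)}$. Raising $a$ on the two intervals in turn proves (1).

We also record the case of equality. If $e_a(o,x,t_0)=e_a(o,x,t_1)$ with $t_0<t_1$, then $\bar\ell$ is constant on $(t_0,t_1)$ by Lemma \ref{Lem:Ratio}. For $t_0<s<s'<t_1$, the first inequality in \eqref{Eq:Chebyshev} then gives $\ell(s'-r)=\ell(s-r)$ for almost every $r\in(o,x)$. Since $\ell$ is monotone, it is constant on $(t_0-x,\,t_1-o)$.

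(2) Let $t<t'$, $0<\xi<1$, and $h=\xi(t'-t)$, so that $\xi t'=\xi t+h<t+h<t'$. By (1) and \eqref{Eq:Symmetry},
\begin{align*}
e_a(0,\xi t',t')&\ge e_a(0,\xi t',t+h)\ge e_a(h,\xi t+h,t+h)\\
&=e_{a(\cdot+h)}(0,\xi t,t)\ge e_a(0,\xi t,t).
\end{align*}
Integration over $\xi$ gives $\cE_a(t')\ge\cE_a(t)$. If equality holds, the first inequality above is an equality for almost every $\xi$. Then $\ell$ is constant on $((1-\xi)t,t')$, and we let $\xi\uparrow1$.
\end{proof}

\subsection{A path between two ordered kernels}\label{Sec:Path}

Let $K$ and $\tK$ be singular, with $\tK$ rougher than $K$. Then $\tL(\infty)\ge L(\infty)$. Otherwise the positive nonincreasing ratio in Definition \ref{Def:Rougher} would tend to $0$ as $z\downarrow L(\infty)$.

We make two normalizations. First, subtract $L(\infty)$ from both $L$ and $\tL$, and subtract $L(\infty)y$ from $f(y)$. By \eqref{Eq:Derivative}, the solutions do not change. The order, concavity, and membership in $\cF$ are preserved. Lemma \ref{Lem:Solution} now gives $\tpsi<y_f=\psi(\infty)$, so $\Phi$ is well defined. The same inequality holds when $K\equiv1$.

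Second, apply a time change to $\tK$. This affects neither the monotonicity of $\ttau/\tau$ nor an inequality between two equivalent horizons. We may thus assume that $L$ and $\tL$ are completely monotone members of $\cL$ with
\[
L(\infty)=0,\qquad L(r_0)=\tL(r_0)=z_0\quad\text{for some }r_0>0 .
\]

Let $Q=L^{-1}$ and $R=-Q/Q'$ on $(0,\infty)$. Define $\tilde Q$ and $\tilde R$ in the same way, with $\tilde Q=\infty$ and $\tilde R=0$ on $(0,\tL(\infty)]$. The order says that $\tilde R\le R$. For $\eta\ge1$, set
\[
R_\eta=\max(\tilde R,R/\eta),\qquad Q_\eta(z)=r_0\exp\int_z^{z_0}\frac{d\zeta}{R_\eta(\zeta)},\qquad L_\eta=Q_\eta^{-1},\qquad n_\eta=-L_\eta' .
\]
Since $Q_\eta$ lies between $Q$ and $\tilde Q$, it is a decreasing bijection of $(0,\infty)$. The function $L_\eta$ lies between $L$ and $\tL$. We have $L_1=L$, and $L_\eta\to L_\infty:=\tL$ pointwise and in $L^1(0,T)$ as $\eta\to\infty$.

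\begin{lemma}\label{Lem:Path}
Each $L_\eta$ belongs to $\cL$. For every $T$, the map $\eta\mapsto L_\eta\in L^1(0,T)$ is absolutely continuous. For almost every $\eta$, it has the derivative $g_\eta(r)=r\ell_\eta(r)n_\eta(r)$, where $\ell_\eta$ is the nondecreasing function
\begin{equation}\label{Eq:ell}
\ell_\eta(r)=\int_{L_\eta(r)}^{z_0}\frac{\id_{\{\eta\tilde R(z)<R(z)\}}}{R(z)}\,dz .
\end{equation}
\end{lemma}

\begin{proof}
Put $J=n\circ Q=-1/Q'$, so that $R=QJ$. Wherever these functions are smooth,
\begin{equation}\label{Eq:RJ}
J'=-(\log n)'\circ Q,\qquad R'+1=QJ',\qquad RR''+R'+1=RQJ''.
\end{equation}
Thus $n$ is log-convex exactly when $J$ is convex. It follows that $RR''+R'+1\ge0$ and $R'+1\ge0$. The same holds for $\tilde R$ where it is positive. For $S=R/\eta$,
\[
SS''+S'+1=\eta^{-2}(RR''+R'+1)+(\eta^{-1}-\eta^{-2})(R'+1)+1-\eta^{-1}\ge0 .
\]

The function $\eta\tilde R-R$ is real analytic on $(\tL(\infty),\infty)$. If $\tL(\infty)>0$, it is negative on a neighborhood of $(0,\tL(\infty)]$, because $r|\tL'(r)|\to0$ as $r\to\infty$. Its zeros are therefore discrete in $(0,\infty)$, except for at most one value of $\eta$, for which it vanishes identically.

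Hence $R_\eta$ is smooth and satisfies $R_\eta R_\eta''+R_\eta'+1\ge0$ off a discrete set. On that set $R_\eta'$ can only jump upward, since $R_\eta$ is a maximum. Applying \eqref{Eq:RJ} to $R_\eta$ shows that $J_\eta=-1/Q_\eta'$ is convex. So $n_\eta$ is log-convex and $L_\eta\in\cL$.

Away from the exceptional value of $\eta$, the function $(\eta,z)\mapsto\log Q_\eta(z)$ is $C^1$ by dominated convergence. Differentiating $Q_\eta(L_\eta(r))=r$ gives $\partial_\eta L_\eta(r)=g_\eta(r)$. For all $\eta$, this derivative is nonpositive when $r<r_0$ and nonnegative when $r>r_0$. Therefore
\[
\int_1^\infty\|g_\eta\|_{L^1(0,T)}\,d\eta=\|\tL-L\|_{L^1(0,T)}<\infty .
\]
Thus $L_\eta=L+\int_1^\eta g_\zeta\,d\zeta$ as a Bochner integral in $L^1(0,T)$. Lebesgue's differentiation theorem completes the proof.
\end{proof}

For $f\in\cF$, let $\psi_\eta$ be the solution for $L_\eta$, and let $\tau_\eta$ be its inverse. Let $\cE_\eta$ denote the function $\cE_a$ built from $L_\eta$, $\ell_\eta$, and $a=-f'(\psi_\eta)$. It is defined for almost every $\eta$.

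\begin{lemma}\label{Lem:Transport}
The map $\eta\mapsto\psi_\eta$ is continuous on $[1,\infty]$ for locally uniform convergence. For every $T$, it is absolutely continuous in $L^1(0,T)$, and $\psi_\eta'(t)\le C/t$ on $(0,T]$ uniformly in $\eta$. For almost every $\eta$,
\begin{equation}\label{Eq:Transport}
\partial_\eta\psi_\eta(t)=-t\,\psi_\eta'(t)\,\cE_\eta(t)\qquad\text{in }L^1(0,T).
\end{equation}
\end{lemma}

\begin{proof}
Since $L_\eta\ge\min(L,\tL)$, we have $\Lambda_\eta(p)\to\infty$ as $p\to\infty$, uniformly in $\eta$. The bounds in \eqref{Eq:Apriori} and Lemma \ref{Lem:Green}(1) are therefore uniform in $\eta$. With \eqref{Eq:Derivative}, this gives the bound on $\psi_\eta'$. With \eqref{Eq:Difference}, it gives
\[
\|\psi_{\eta'}-\psi_\eta\|_{L^1(0,T)}\le C\|L_{\eta'}-L_\eta\|_{L^1(0,T)},\qquad \eta,\eta'\in[1,\infty].
\]
This proves absolute continuity. The solutions are continuous, increasing, and vanish at $0$, so convergence in $L^1(0,T)$ for every $T$ implies locally uniform convergence.

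Let $\eta$ be a point of differentiability in Lemma \ref{Lem:Path}. By \eqref{Eq:Difference},
\[
\frac{\psi_{\eta'}-\psi_\eta}{\eta'-\eta}=-G_{\bar a}\Big[\frac{L_{\eta'}-L_\eta}{\eta'-\eta}*\psi_{\eta'}'\Big],
\]
where the Green function is that of $L_\eta$. As $\eta'\to\eta$, the potential $\bar a$ converges uniformly to $a$. Also $g*\psi_{\eta'}'\to g*\psi_\eta'$ in $L^1(0,T)$ for every $g\in L^1(0,T)$. For $g\in C^1[0,T]$ this follows by integration by parts. It extends by density, because $\|\psi_{\eta'}'\|_{L^1(0,T)}=\psi_{\eta'}(T)$ is bounded.

The difference quotient thus converges to $-G_a[g_\eta*\psi_\eta']$. By \eqref{Eq:Derivative} and \eqref{Eq:Fubini}, this is the right side of \eqref{Eq:Transport}.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Kernels}}

\begin{proof}
$(1)\Rightarrow(2)$. We use the normalizations of Appendix \ref{Sec:Path}. Since $f$ is concave and $\psi_\eta$ increases, $a=-f'(\psi_\eta)$ is nondecreasing. By Lemma \ref{Lem:Gap}(2), so is $\cE_\eta$.

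Let $X\ge0$ be smooth with compact support in $(0,\tpsi(\infty))$, and put
\[
I(\eta)=\int_0^\infty X(\psi_\eta(t))\,\frac{dt}t=\int X(y)\,d\log\tau_\eta(y).
\]
By Lemma \ref{Lem:Transport}, the functions $X(\psi_\eta)$ for $\eta\in[1,\infty]$ are supported in one compact subset of $(0,\infty)$. The function $I$ is continuous on $[1,\infty]$ and locally absolutely continuous. For almost every $\eta$, \eqref{Eq:Transport} and integration by parts give
\begin{equation}\label{Eq:Iprime}
I'(\eta)=-\int_0^\infty X'(\psi_\eta)\,\psi_\eta'\,\cE_\eta\,dt=\int_0^\infty X(\psi_\eta(t))\,d\cE_\eta(t)\ge0 .
\end{equation}
Hence $\int X\,d\log(\ttau/\tau)=I(\infty)-I(1)\ge0$. As $X$ is arbitrary, $\ttau/\tau$ is nondecreasing.

Suppose that $\ttau/\tau$ is constant on an interval $[y_0,y_1]\subset(0,\tpsi(\infty))$. Choose $X$ positive exactly on $(y_0,y_1)$. Then \eqref{Eq:Iprime} vanishes for almost every $\eta$, so $\cE_\eta$ is constant on $(\tau_\eta(y_0),\tau_\eta(y_1))$. By Lemma \ref{Lem:Gap}(2), $\ell_\eta$ is constant on $(0,t_0)$, where $t_0=\min_\eta\tau_\eta(y_0)>0$.

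By \eqref{Eq:ell}, $\eta\tilde R(z)\ge R(z)$ for all $z>\max(L(t_0),\tL(t_0))$ and almost every $\eta>1$. Letting $\eta\downarrow1$ gives $\tilde R=R$ for these $z$. Thus $\tL=L(c\,\cdot)$ near $0$ for some $c>0$, and by analyticity this holds everywhere. The kernels are then time changes of each other, which was excluded.

$(2)\Rightarrow(3)$. We have $\tpsi(\infty)\le\psi(\infty)$, since otherwise $\ttau/\tau$ would tend to $0$ at the right end of its domain. For $y=\tpsi(ct)$, the difference $\tpsi(ct)-\psi(t)$ has the sign of $c-\ttau(y)/\tau(y)$. The latter is strictly decreasing in $t$.

$(3)\Rightarrow(4)$ is immediate.

$(4)\Rightarrow(1)$. Fix $f(y)=1-\lambda y$. Suppose that $\ttau(y_1)/\tau(y_1)>c>\ttau(y_2)/\tau(y_2)$ for some $y_1<y_2$. Then $\tpsi(ct)-\psi(t)$ is negative at $t=\ttau(y_1)/c$ and positive at the later time $\ttau(y_2)/c$, contrary to (4). So $\ttau/\tau$ is nondecreasing for every $\lambda>0$.

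The decreasing function $\lambda(1-\lambda\psi)$ has Laplace transform
\[
\frac{\Lambda(p)}p\cdot\frac{\lambda}{\lambda+\Lambda(p)} .
\]
As $\lambda\to\infty$, this tends to the Laplace transform of $L$. By the continuity theorem, the primitives converge. They are concave, so their derivatives converge as well: $\lambda(1-\lambda\psi(t))\to L(t)$ for each $t>0$. Consequently
\[
\tau(\lambda^{-1}-z\lambda^{-2})\to L^{-1}(z)\qquad\text{for }z>L(\infty),
\]
and the same holds for $\tK$. The argument of $\tau$ decreases in $z$, so $\tL^{-1}/L^{-1}$ is nonincreasing.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Heston}}

\begin{proof}
Here $\psi'=f(\psi)$ and $\tau(y)=\int_0^ydz/f(z)$. Let $a=-f'(\tpsi)$, and let $G$ and $\cS$ be built from $\tL$. By \eqref{Eq:Derivative} and \eqref{Eq:Symmetry},
\begin{equation}\label{Eq:PhiPrime}
\frac1{\Phi'(t)}=\frac{f(\tpsi(t))}{\tpsi'(t)}=\frac{\int_0^t\tL(t-r)G_a(r,0)\,dr}{G_a(t,0)}=\cS_{a(t-\cdot)}(t).
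\end{equation}
If $f$ is concave on $[0,y_f)$, then $a$ is nondecreasing. For $t<t'$, Lemma \ref{Lem:Ratio} gives
\[
\cS_{a(t'-\cdot)}(t')\ge\cS_{a(t'-\cdot)}(t)\ge\cS_{a(t-\cdot)}(t).
\]
So $\Phi$ is concave. Moreover $\Phi(0)=0$ and $\Phi'(0+)=\infty$. Thus $\Phi$ is not linear near $0$, and $\Phi(t)/t$ decreases strictly from $\infty$.

For the converse, fix $H\in(0,\frac12)$ and $\lambda\ge0$. For $k,\varepsilon>0$, consider the singular kernel
\begin{equation}\label{Eq:Probe}
\tK(t)=\frac{\lambda+ke^{-(\lambda+k)t}}{\lambda+k}+\varepsilon t^{H-1/2}.
\end{equation}
When $\varepsilon=0$, its resolvent of the first kind is $\delta_0+ke^{-\lambda t}dt$. Equation \eqref{Eq:Main} then becomes the system of ordinary differential equations
\[
\tpsi'=f(\tpsi)-kw,\qquad w'=\tpsi'-\lambda w,\qquad \tpsi(0)=w(0)=0 .
\]
As $k\downarrow0$, its solution converges locally uniformly to the solution for $k=0$. In particular, on a given compact interval we have $\tpsi<y_f$ for small $k$, and there $\Phi'=1-kw/f(\tpsi)$. For fixed $k$, the solution of \eqref{Eq:Main} depends continuously on $\varepsilon\ge0$, by Gronwall's inequality. Therefore
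\begin{equation}\label{Eq:Limit}
\lim_{k\downarrow0}\lim_{\varepsilon\downarrow0}\frac{t-\Phi(t)}k=\int_0^tZ_\lambda(s)\,ds,\qquad Z_\lambda(t)=\int_0^te^{-\lambda r}\,\frac{\psi'(t-r)}{\psi'(t)}\,dr .
\end{equation}

If $\Phi$ is concave for all kernels \eqref{Eq:Probe}, then each $Z_\lambda$ is nondecreasing. For $t>0$,
\[
\lambda^2Z_\lambda(t)-\lambda\ \longrightarrow\ -\frac{\psi''(t)}{\psi'(t)}=-f'(\psi(t))\qquad\text{as }\lambda\to\infty .
\]
So $f'(\psi)$ is nonincreasing. Since $\psi$ increases from $0$ to $y_f$, the function $f$ is concave on $[0,y_f)$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Investors}}

We first prove a comparison that is not restricted to quadratic nonlinearities.

\begin{lemma}\label{Lem:Statics}
Let $f_1,f_2\in\cF$. Suppose that, for every $L\in\cL$, the potentials $a_i=-f_i'(\psi_i)$ satisfy $a_1\le a_2$. Then $\Phi_2\le\Phi_1$ for every ordered pair.
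\end{lemma}

\begin{proof}
If $K\equiv1$, then \eqref{Eq:PhiPrime} and Lemma \ref{Lem:Ratio} give $\Phi_2'\le\Phi_1'$.

Otherwise, use the normalizations of Appendix \ref{Sec:Path}. The hypothesis survives them, because subtracting $ky$ from $f_i$ has the same effect on the solution as adding $k\ge0$ to $L$. Write $\psi_{i,\eta}$, $\tau_{i,\eta}$, and $\cE_{i,\eta}$ for the objects attached to $f_i$ and $L_\eta$. Lemma \ref{Lem:Gap}(1) gives $\cE_{1,\eta}\le\cE_{2,\eta}$.

Let $X\ge0$ be smooth with compact support in $(0,y_{f_1})$, let $Y'=X$, and put
\[
I(\eta)=\int X(y)\,\psi_{2,\eta}(\tau_{1,\eta}(y))\,dy=\int_0^\infty\psi_{2,\eta}\,\big(Y(\psi_{1,\eta})\big)'dt .
\]
Integration by parts gives
\[
I(\eta')-I(\eta)=\int(\psi_{2,\eta'}-\psi_{2,\eta})\big(Y(\psi_{1,\eta'})\big)'dt-\int\big(Y(\psi_{1,\eta'})-Y(\psi_{1,\eta})\big)\psi_{2,\eta}'\,dt .
\]
For $\eta,\eta'$ in a bounded interval, both integrands are supported in one compact subset of $(0,\infty)$. On that set the time derivatives are uniformly bounded, by Lemma \ref{Lem:Transport}. Hence $I$ is locally absolutely continuous. Also $(Y(\psi_{1,\eta'}))'\to(Y(\psi_{1,\eta}))'$ weak-$*$ in $L^\infty$ as $\eta'\to\eta$, because these functions are bounded and their primitives converge uniformly.

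Dividing by $\eta'-\eta$ and using \eqref{Eq:Transport}, we obtain for almost every $\eta$
\[
I'(\eta)=\int_0^\infty t\,X(\psi_{1,\eta})\,\psi_{1,\eta}'\,\psi_{2,\eta}'\,(\cE_{1,\eta}-\cE_{2,\eta})\,dt\le0 .
\]
As $X$ is arbitrary, $\psi_{2,\eta}(\tau_{1,\eta}(y))\le\psi_2(\tau_1(y))$ for all $y\in(0,y_{f_1})$. Take $y=\psi_{1,\eta}(t)$ and let $\eta\to\infty$. This yields $\tpsi_2(t)\le\psi_2(\Phi_1(t))$, that is, $\Phi_2(t)\le\Phi_1(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Investors}]
$(1)\Rightarrow(2)$. Let $L\in\cL$ have kernel $K$. The potential $a_i=b_i+q_i\psi_i$ satisfies $a_i=b_i+\frac12K*(\Delta_i-a_i^2)$. Subtracting the two equations and using $K*L\equiv1$ gives
\[
a_2-a_1=G_{(a_1+a_2)/2}\Big[(b_2-b_1)L+\tfrac12(\Delta_2-\Delta_1)\Big]\ge0 .
\]
Now apply Lemma \ref{Lem:Statics}. The implication $(2)\Rightarrow(3)$ follows from the definition of $t^*$.

Suppose next that $f_1$ has a positive zero and that (1) fails. Take $K\equiv1$ and $\lambda=0$ in \eqref{Eq:Limit}. For $f(y)=1-by-\frac12qy^2$, the function $Z=Z_0=\psi/f(\psi)$ satisfies $Z'=1+(b+q\psi)Z$. Since $(b+q\psi)^2=\Delta-2qf(\psi)$, a second differentiation gives $Z''=b+\Delta Z$. With $\delta=\sqrt\Delta$, it follows that
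\[
Z(t)=\frac{\sinh\delta t}{\delta}+b\,\frac{\cosh\delta t-1}{\delta^2},
\]
which is read as $t+bt^2/2$ if $\delta=0$. Denote this function by $Z^{(i)}$ for investor $i$.

If $b_1>b_2$, then $Z^{(1)}>Z^{(2)}$ near $0$. If $\Delta_1>\Delta_2$, then $Z^{(1)}-Z^{(2)}\to\infty$ at infinity, because a positive zero of $f_1$ means that $b_1+\delta_1>0$. In either case $\int_0^{t_0}Z^{(1)}>\int_0^{t_0}Z^{(2)}$ for some $t_0$. By \eqref{Eq:Limit}, $\Phi_1(t_0)<\Phi_2(t_0)$ for a kernel $\tK(t)=e^{-kt}+\varepsilon t^{H-1/2}$.

Choose $s$ strictly between these two values, and time change $\tK$ by $c=t_0/s$. The new kernel has the form \eqref{Eq:TestKernel}, and its equivalent horizons satisfy $\Phi_1(s)<s<\Phi_2(s)$. By Theorem \ref{Thm:Heston}, $t_1^*<s<t_2^*$.
\end{proof}

\subsection{Proof of Corollary \ref{Cor:Location}}

\begin{proof}
(1) For $K\equiv1$, use Theorem \ref{Thm:Heston}. Otherwise, Definition \ref{Def:Rougher} gives $\tL<L$ on $(0,t_L)$. By \eqref{Eq:Difference}, $\tpsi>\psi$ on that interval.

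(2) Apply Lemma \ref{Lem:Statics} with $f_1\equiv1$ and $f_2=f$. Here $a_1=0\le a_2$ and $t_1^*=t_K$.

(3) By the first normalization in Appendix \ref{Sec:Path}, we may assume that $\psi(\infty)=y_f<\infty$. Suppose that $t^*=\infty$, so that $\psi\le\tpsi<y_f$ everywhere. Then
\[
(\tL-L)*\psi\le\tL*\tpsi-L*\psi=1*\big(f(\tpsi)-f(\psi)\big),
\]
where $L*\psi$ is read as $\psi$ if $K\equiv1$. The right side is bounded above, because $f$ decreases near $y_f$. The left side tends to infinity. Indeed, $\psi$ is bounded and increasing, the negative part of $\tL-L$ is integrable, and its positive part is not. This is a contradiction.
\end{proof}

\subsection{Proofs of Theorem \ref{Thm:MV} and Lemma \ref{Lem:Equilibrium}}

\begin{proof}[Proof of Theorem \ref{Thm:MV}]
By \eqref{Eq:ConstMV} and \eqref{Eq:LogMV}, the absolute hedging demand is $\psi(T-t)$ times a positive factor that does not depend on the kernel. Since $f_\chi$ is concave, (1) follows from \eqref{Eq:Crossing}.

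The parameters of $f_\chi$ in Theorem \ref{Thm:Investors} are
\[
b=\kappa+\chi m,\qquad \Delta=b^2+\chi(1-\chi)m^2=\kappa^2+\chi\,m(2\kappa+m).
\]
The number $\chi=\gamma^2/(1+\gamma)^2$ increases strictly with $\gamma$, and $\chi=1$ is the const-MV case. If $-2\kappa\le m<0$, both $b$ and $\Delta$ are nonincreasing in $\chi$. If $m>0$, both are increasing. Theorem \ref{Thm:Investors} gives (2) and (3).

If $m<-2\kappa$, then $b$ decreases strictly in $\chi$ while $\Delta$ increases strictly. Condition (1) of Theorem \ref{Thm:Investors} then fails for any $\gamma_1\ne\gamma_2$. For $\chi<1$, the function $f_\chi$ has a positive zero. So the last assertion of that theorem gives (4).
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:Equilibrium}]
Put $\Psi=\frac12(1-\chi)\theta^2\psi$ and $F(T-t)=\theta\hat\pi_t-\frac12\hat\pi_t^2$. By \eqref{Eq:fchi} and \eqref{Eq:LogMV},
\begin{equation}\label{Eq:FOC}
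(1+\gamma)\hat\pi_t=\theta-\gamma\rho\sigma\Psi(T-t),\qquad \Psi=K*(F-\kappa\Psi).
\end{equation}
Let $K_\kappa$ solve $K_\kappa=K-\kappa K*K_\kappa$, so that $\Psi=K_\kappa*F$. By \citet[Lemmas 2.4, 3.1 and 4.2]{alp}, $\sup_{s\le T}\nu_s$ has moments of all orders, and
\[
\nu_s=\E[\nu_s]+\sigma\int_0^sK_\kappa(s-r)\sqrt{\nu_r}\,dB_r.
\]
Under $\hat\pi$, the stochastic Fubini theorem therefore gives
\[
\ln M_T-\E_t[\ln M_T]=N_T-N_t,\qquad dN_s=\sqrt{\nu_s}\,\big(\hat\pi_s\,dW_s+\sigma\Psi(T-s)\,dB_s\big).
\]

Since $\hat\pi$ is deterministic, a deviation $\zeta$ on $[t,t+h)$ does not alter later proportions. It changes $\ln M_T$ by
\[
\int_t^{t+h}\big[(\theta-\hat\pi_s)\zeta_s-\tfrac12\zeta_s^2\big]\nu_s\,ds+\int_t^{t+h}\zeta_s\sqrt{\nu_s}\,dW_s .
\]
The first integral is known at time $t+h$ and is $O(h)$ in conditional $L^2$. Its variance and its covariances with $N_T-N_t$ and with the second integral are therefore $O(h^{3/2})$. Hence the criterion changes by
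\[
\E_t\int_t^{t+h}\Big[\big(\theta-(1+\gamma)\hat\pi_s-\gamma\rho\sigma\Psi(T-s)\big)\zeta_s-\frac{1+\gamma}2\zeta_s^2\Big]\nu_s\,ds+O(h^{3/2}).
\]
By \eqref{Eq:FOC}, the term linear in $\zeta$ vanishes, and the remaining integrand is nonpositive.
\end{proof}

\end{document}
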